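# When noisy predictive feedback should be rhythmic in a scalar linear-Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding subtracts a top-down prediction from sensory input, so that less has to be sent forward. Boominathan and Pitkow studied when this pays if the prediction is itself noisy and costly. Their gains are constant in time, and we ask whether they should be. We keep their model, with a stable scalar Gauss–Markov world, a memoryless linear sensor and quadratic costs, but allow any preset schedule of gains.

A fourth phase appears, in which rhythmic gains strictly beat all constant ones. For world autocorrelation $A$, this happens for some channel costs if and only if $A^2/\sqrt{1-A^2}>1+(1+A^2)/\mathrm{SNR}_o$. With noiseless observations, the threshold for $A^2$ is the inverse golden ratio.

We then slow the world down, holding fixed a positive ratio of feedback to feedforward noise cost and the feedforward noise cost relative to the process noise variance. In this limit the best constant strategy abandons feedback. Whenever feedback still helps, a periodic train of predictive pulses is asymptotically optimal among all schedules, and it is exactly optimal along a sequence of timescales. We find the exact range of noise-cost ratios for which pulses can help in this limit. They can lower the cost above the channel noise floor by an arbitrarily large factor.

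## 1 Introduction

A prediction is worth sending when it saves more than it costs. Boominathan and Pitkow [1] made this tradeoff precise by placing noise and an energy price on both directions of a predictive coding loop [2]. Depending on the parameters, their optimal observer is silent, sends only feedforward messages, or also subtracts a prediction.

Each of these strategies does the same thing at every time step. This seems harmless, since the world is stationary, the prices are quadratic, and there is no charge for switching a channel on. But an observer that uses feedback must amplify its prediction above the feedback noise, however little it intends to learn on that step. It might do better to wait and then learn more at once.

We therefore ask when the best strategy is rhythmic. We give a necessary and sufficient condition on the world and the sensor for some channel costs to favor time-varying gains. We then solve the scheduling problem in the limit of a slow world. There the answer changes whether feedback is useful at all: an observer restricted to constant gains discards predictions that a rhythmic observer uses to great advantage. All results concern the scalar model of [1] with preset gains.

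## 2 Related work

The closest work is [1], which solves for the receiver at fixed sensor multipliers and optimizes those multipliers numerically. Resource-induced transitions also occur with noisy memory [3] and with information-priced control [4]. The strategies compared in those transitions are stationary.

In communication theory, linear schemes are optimal for tracking a scalar Gaussian state with noiseless feedback [5]. Gattami [6] considers noisy feedback under a per-symbol power constraint, which excludes concentrating energy in time. Ben-Yishai and Shayevitz [7] handle feedback noise with modulo operations, which lie outside our class of sensors.

Periodic observation is known to arise when an observer chooses between two fixed measurement options [8]. Oscillations also arise in efficient and predictive coding networks with transmission delays [9, 10]. Our gains are continuously adjustable, and we add no delay to the model. The rhythm comes from imperfect feedback: it gives no advantage when feedback is free or absent.

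We borrow two ideas. Testing a steady optimum with a periodic perturbation is classical in optimal control [11]. The role of the mixed derivative of a nearest-neighbor cost is familiar from Frenkel–Kontorova chains [12] and optimal growth cycles [13]. Here that derivative can take either sign, and the main work is to control it globally and without loss.

## 3 Defining the problem

We rescale the model of [1] so that the state and both channel noises have unit variance:

$$
\begin{aligned}
x^t&=Ax^{t-1}+\eta_p^t &&\text{world},\\
o^t&=x^t+\eta_o^t &&\text{observation},\\
y^t&=E_t\,o^t+D_t\,(p^t+\eta_b^t)+\eta_f^t &&\text{received residual}.
\end{aligned}
$$

The world is stationary, with $0<|A|<1$. The noises are independent, white and Gaussian, and $\eta_o$ has variance $r=1/\mathrm{SNR}_o\ge0$. We write

$$a=A^2,\qquad \varepsilon=1-a,\qquad R=1+r.$$

A *strategy* consists of deterministic multipliers $(D_t,E_t)$, predictions $p^t$ computed from $y^1,\dots,y^{t-1}$, and estimates $\hat x^t$ computed from $y^1,\dots,y^t$. Predictions and estimates may be any square-integrable functions of those messages. The cost is

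$$
J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[(x^t-\hat x^t)^2+\lambda\big((y^t)^2-1\big)+\lambda\rho\,(p^t)^2\Big].
$$

In the notation of [1], $\lambda=U_{\rm fn}/U_{\rm s}>0$ is the feedforward noise cost relative to signal power, and $\rho=U_{\rm bn}/U_{\rm fn}\ge0$ is the ratio of the two noise costs. Their total cost is $U_{\rm s}J+U_{\rm fn}+U_{\rm bn}$. The last two terms form a noise floor that is paid even during silence, so pausing never saves any of it.

Let $J_{\rm opt}$ be the infimum over all strategies, and $J_{\rm const}$ the infimum with $D_t,E_t$ constant. The latter is the optimum of [1], because the best receiver for constant multipliers is linear and asymptotically time-invariant (Appendix A.1).

## 4 Method: Scheduling as a path problem

Let $u_t$ be the variance of $x^t$ explained by the messages up to time $t$, with $u_0=0$. For a step from $u'=u_{t-1}$ to $u=u_t$, define

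$$
M=au',\qquad P=1-M,\qquad V=1-u,\qquad \delta=u-M,\qquad N=PV-r\delta .
$$

Thus $P$ and $V$ are the error variances before and after the message, and $\delta$ is the variance it removes. The step is feasible exactly when $\delta\ge0$ and $N>0$.

For $\rho\le1$, Appendix A.1 shows that the least energy needed for the step is $\lambda e$, where

$$
e=\frac{R\delta-H_+^2}{N},\qquad H=\sqrt{(1-\rho)M\delta}-\sqrt\rho\,P,\qquad H_+=\max(H,0). \tag{1}
$$

Feedback is used when $H>0$. For $\rho>1$ the energy is the same as for $\rho=1$, so we assume $\rho\le1$ from now on.

The problem is now to choose a path $(u_t)$ that minimizes the average of $V_t+\lambda e_t$. Constant gains correspond to constant paths. When feedback is on, Eq 1 becomes

$$
1+e=\frac{\big(\sqrt{1-\rho}\,P+\sqrt{\rho M\delta}\big)^2}{N}. \tag{2}
$$

The cross term is proportional to $\sqrt{\rho(1-\rho)\delta}$. It is concave in $\delta$, so it rewards a few large updates over many small ones. The loss of accuracy between updates works against this.

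## 5 Results

### 5.1 Conditions for Rhythm to be Useful

There are channel costs $(\lambda,\rho)$ with $J_{\rm opt}<J_{\rm const}$ if and only if

$$
\boxed{\ \frac{A^2}{\sqrt{1-A^2}}>1+\frac{1+A^2}{\mathrm{SNR}_o}\ } \tag{3}
$$

(Theorem A.6). When Eq 3 holds, a schedule of period two beats every constant strategy on an open set of costs. When it fails, no schedule of any period or amplitude, and no aperiodic schedule, improves on constant gains at any costs. The three-phase diagram of [1] is then optimal in our larger class.

With noiseless observations, Eq 3 reads

$$A^2>\frac{\sqrt5-1}{2}.$$

At any fixed observation SNR, it holds for all sufficiently slow worlds.

Constant gains are also optimal at every timescale if $\rho=0$ or $\rho\ge1$. Moreover, a schedule without feedback never beats the best constant strategy (Corollary A.4).

### 5.2 Pulse Trains in Slow Worlds

Fix $r$, $\rho>0$ and $\Lambda=\varepsilon\lambda$, which is the feedforward noise cost relative to the process noise variance. Let $a\to1$. Once $\varepsilon\le\rho\Lambda^2$, the best constant strategy sends no predictions. Its cost tends to $1-\gamma_0$, where

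$$
\gamma_0=\max_{0\le u<1}\ u\Big[1-\frac{\Lambda R}{(1-u)^2}\Big].
$$

Call a feasible update from $M>0$ to $u>M$ a *pulse*, and define

$$
g(M,u)=\frac{\delta-\Lambda e}{\log(u/M)},\qquad \gamma=\sup_{\text{pulses}}g. \tag{4}
$$

The numerator is the net benefit of the pulse. The denominator is proportional to the time needed to forget it. Neither depends on $a$.

Theorem A.7 shows that $J_{\rm opt}\to1-\gamma$. If $\gamma>\gamma_0$, there is a best pulse $(M^*,u^*)$, and it uses feedback. Consider sending one pulse with peak $u^*$ every $m$ steps and staying silent in between, with $m$ the integer nearest to

$$
\frac{\log(u^*/M^*)}{\log(1/a)}. \tag{5}
$$

This pulse train is within $O(\varepsilon^2)$ of the optimum over all strategies. It is exactly optimal whenever the quantity in Eq 5 is an integer.

For example, take $a=0.999$, $r=0$, $\lambda=10$ and $\rho=0.01$. The best constant strategy uses no feedback and costs about $0.369$. A pulse train with period $70$ and peak $u=0.875$ costs about $0.273$.

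### 5.3 How Much Pulses Can Save

In the slow limit with $0<\rho<1$, pulses beat constant gains for some $\Lambda$ if and only if

$$
\boxed{\ \rho<\big(\sqrt{1+r}-\sqrt r\big)^4\ } \tag{6}
$$

(Theorem A.8). With noiseless observations, this includes every $\rho\in(0,1)$, and

$$
\lim_{\Lambda\to0}\ \lim_{a\to1}\ \frac{J_{\rm opt}}{J_{\rm const}}=\rho^{1/3}. \tag{7}
$$

The cost above the noise floor can therefore fall by an arbitrarily large factor. The theorem also gives this limit for $r>0$.

## 6 Discussion

Noise in a feedback pathway determines when predictions should be sent as well as whether they should be. In a slow world, each step of a steady code carries little new information, and subtracting a noisy prediction is not worth its price. Collecting that information into pulses can make the same pathway worth using.

The model suggests comparisons with rhythmic accounts of perception [14]. In a pulse train, predictions and residuals are transmitted at the same phase of the cycle. At fixed $\Lambda$, $\rho$ and $r$, the period grows in proportion to the correlation time of a slow stimulus. If the stimulus is fast or noisy enough to violate Eq 3, the benefit of rhythm disappears. We do not claim that this mechanism explains any observed brain rhythm.

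**Limitations.** The sensor is linear and memoryless, and both ends share a clock at no cost. Sensor memory, nonlinear encoding or data-dependent multipliers could change the thresholds. Eq 3 decides whether the rhythmic phase exists, but does not give its full boundary in the $(\lambda,\rho)$ plane. When the quantity in Eq 5 is not an integer, we prove only near-optimality of the pulse train.

## A Appendix

### A.1 Energy of one step

**Lemma A.1.** *The feasible steps are those with $\delta\ge0$ and $N>0$. The infimum of their energy is $\lambda e$, with $e$ given by Eq 1.*

*Proof.* The receiver knows $p^t$, so observing $y^t$ is equivalent to observing $E_to^t+D_t\eta_b^t+\eta_f^t$. Its posterior is therefore Gaussian and unaffected by the choice of predictions. With $d=D_t^2$ and $q=E_t^2/(1+d)$,

$$
\frac1V=\frac1P+\frac{q}{1+rq},\qquad\text{equivalently}\qquad q=\frac\delta N .
$$

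This gives the feasible set. Note also that $N=P^2-(P+r)\delta$.

Let $\mu^t=\mathbb E[x^t\mid y^1,\dots,y^{t-1}]$, which has variance $M$. The energy divided by $\lambda$ is

$$
E_t^2(P+r)+d+\mathbb E\big[(E_t\mu^t+D_tp^t)^2+\rho(p^t)^2\big].
$$

For $\rho>0$, the pointwise minimizer is $p^t=-D_tE_t\mu^t/(d+\rho)$. Call the resulting energy $e_d$. Substitution gives

$$
N(1+e_d)=(1+d)P^2+\rho M\delta+\frac{\rho(1-\rho)M\delta}{d+\rho}.
$$

If $\rho\ge1$, this increases with $d$. If $\rho<1$, its minimum over $d\ge0$ is at

$$d=\Big(\sqrt{\rho(1-\rho)M\delta}/P-\rho\Big)_+,$$

which is positive exactly when $H>0$. The minimum value is $P^2+M\delta-H_+^2$. Since $P^2+M\delta-N=R\delta$, Eq 1 follows. For $\rho=0$, take $D_t\to0$ with $D_tp^t=-E_t\mu^t$. ∎

For fixed multipliers, the map $V_{t-1}\mapsto V_t$ has derivative $aV^2/P^2\le a$. Constant or periodic multipliers therefore drive $u_t$ to a unique constant or periodic path. In particular, every feasible periodic path can be reached asymptotically from $u_0=0$.

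Since $H_+^2\le M\delta$, we also have

$$
e\ge\frac{(P+r)\delta}{N}=\frac{P^2}{N}-1. \tag{8}
$$

### A.2 Cost of constant gains

Put

$$B=1+r\varepsilon,\qquad b=B^2-a>0,\qquad \sigma=a+B.$$

On a constant path,

$$
N(u)=1-\sigma u+au^2=(1-\mu u)(1-\nu u),\qquad \mu\ge1>a\ge\nu>0,
$$

because $N(1)=-r\varepsilon\le0$ and $\mu\nu=a$. The feasible constants form the interval $[0,u_\infty)$, where $u_\infty=1/\mu$. Let $\bar e(u)$ be their energy and set

$$\phi(u)=1-u+\lambda\bar e(u).$$

By Eq 8, $\phi\to\infty$ at $u_\infty$. Thus $J_{\rm const}=\phi(u^\circ)$ for some minimizer $u^\circ$.

**Lemma A.2.** *The function $\bar e(u)-b/(1-u)$ is convex. Consequently,*

$$
\phi(u)\ge J_{\rm const}+\lambda b\,\xi(u)^2,\qquad \xi(u)=\log\frac{1-u}{1-u^\circ}. \tag{9}
$$

*Proof.* For a polynomial $Q$ of degree at most two, partial fractions give

$$
\frac12\Big(\frac QN\Big)''=\frac1{\mu-\nu}\Big[\frac{\mu^3Q(1/\mu)}{(1-\mu u)^3}-\frac{\nu^3Q(1/\nu)}{(1-\nu u)^3}\Big].
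$$

We have $0<1-\mu u\le V\le1-\nu u$. If $Q$ is nonnegative at $1/\mu$ and $1/\nu$, it follows that

$$(Q/N)''(u)\ge (Q/N)''(0)/V^3.$$

The function $\bar e$ is $C^1$ and has at most two smooth pieces. It suffices to show that $\frac12(Q/N)''(0)\ge b$ for the formula on each piece.

Where $H<0$, take $Q=R\varepsilon u$. Then $\frac12(Q/N)''(0)=R\varepsilon\sigma=b+a\varepsilon\ge b$.

Where $H>0$, put $\tau=\sqrt{\rho/(1-\rho)}$ and $\zeta=a-\tau\sqrt{a\varepsilon}$. By Eq 2, $1+\bar e=Q/N$ with $Q=(1-\zeta u)^2/(1+\tau^2)$. Hence

$$
\frac12\Big(\frac QN\Big)''(0)=\frac{(\sigma-\zeta)^2-a}{1+\tau^2}\ge\frac{b+2B\tau\sqrt{a\varepsilon}}{1+\tau^2}.
$$

This is at least $b$ provided $\tau b\le2B\sqrt{a\varepsilon}$. The condition $H>0$ gives

$$
\tau<\frac{\sqrt{a\varepsilon}\,u}{1-au}<\frac{\sqrt{a\varepsilon}}{\mu-a}\le\frac{\sqrt{a\varepsilon}}{B-a},
$$

since $\mu-a=B-\nu$. Also $2B(B-a)-b=(B-a)^2+a\varepsilon\ge0$. This proves convexity.

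Finally, $\phi'(u^\circ)(u-u^\circ)\ge0$. With $V^\circ=1-u^\circ\le1$, convexity gives

$$
\phi(u)-\phi(u^\circ)\ge\lambda b\,\frac{(V-V^\circ)^2}{V(V^\circ)^2}\ge4\lambda b\sinh^2(\xi/2)\ge\lambda b\,\xi^2. \qquad∎
$$

### A.3 Comparing arbitrary paths with constant paths

The condition $N>0$ says that $u<U(u')$, where $U(u')=1-rP/(P+r)$. This function is nondecreasing, fixes $u_\infty$, and satisfies $U(w)>w$ on $[0,u_\infty)$. Every step of a path starting at $u_0=0$ therefore lies in

$$
\mathcal D=\{(u',u)\in[0,u_\infty)^2:\ au'\le u<U(u')\}.
$$

Both boundaries are monotone. So whenever $\mathcal D$ contains $(u',u)$, it contains the triangle with vertices $(u',u)$, $(u',u')$ and $(u,u)$.

Subscripts $P,V$ below denote derivatives in the coordinates $(P,V)$.

**Lemma A.3.** *Let $f$ have a locally Lipschitz gradient on $\mathcal D$. Suppose $f\le e$, with equality when $u'=u$. Suppose also that $f_{PV}\le2c/(PV)$ almost everywhere, where $0\le4ac\le b$. Then $J_{\rm opt}=J_{\rm const}$.*

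*Proof.* Regard $f$ as a function of $(u',u)$. Since $P\ge1-u'$,

$$
\partial_1\partial_2f=af_{PV}\le\frac{2ac}{(1-u')(1-u)}.
$$

Define $\Psi(u)=\int_0^u\partial_2f(w,w)\,dw$. Integrating over the triangle gives, for either order of $u'$ and $u$,

$$
\begin{aligned}
f(u',u)-\bar e(u')-\Psi(u)+\Psi(u')
&=-\int_{u'}^u\!\int_{u'}^w\partial_1\partial_2f(z,w)\,dz\,dw\\
&\ge-ac\,\big(\xi(u)-\xi(u')\big)^2\\
&\ge-2ac\,\big(\xi(u)^2+\xi(u')^2\big).
\end{aligned}
$$

Take the first $T$ steps of any path and append one silent step, which costs at most $1$. The endpoint then lies in $[0,au_\infty]$, where $\Psi$ and $\xi$ are bounded. Summing the inequality yields

$$
\sum_{t=1}^T(V_t+\lambda e_t)\ge\sum_{t=0}^{T}\big[\phi(u_t)-4\lambda ac\,\xi(u_t)^2\big]-O(1).
$$

By Eq 9, each bracket is at least $J_{\rm const}$. ∎

**Corollary A.4.** *If $\rho=0$ or $\rho\ge1$, then $J_{\rm opt}=J_{\rm const}$. For every $\rho$, strategies with $D_t\equiv0$ cost at least $J_{\rm const}$.*

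*Proof.* Apply Lemma A.3 with $f=e$ and $c=0$. In the two cases, respectively,

$$
N^3e_{PV}=-(P^2+2rP)N-2r^2P^2\le0,\qquad N^3e_{PV}=-2rRPV\le0 .
$$

A step without feedback needs at least the energy for $\rho=1$. The best constant cost for $\rho=1$ is achievable without feedback, and hence at every $\rho$. ∎

### A.4 A lower bound on the energy with controlled mixed derivative

For $0<\rho<1$, define

$$
k=\frac\varepsilon a,\qquad c=\frac14\Big(\frac1k-(1+2r)^2\Big)_+,\qquad \alpha=\sqrt{\frac{1-\rho}{4k}},
$$

$$
\ell=\alpha(\delta+kM)-\sqrt\rho\,P,\qquad f=\frac{R\delta-\ell_+^2}{N}.
$$

The arithmetic–geometric mean inequality gives $H\le\ell$, with equality when $\delta=kM$, that is, when $u=u'$. Thus $f\le e$, with equality on constant paths. The gradient of $f$ is locally Lipschitz.

**Lemma A.5.** *If $4ac\le b$, then $f_{PV}\le2c/(PV)$ almost everywhere on $\mathcal D$.*

*Proof.* Write $\Pi=PV$. We first record three bounds.

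**(i) $c<1/6$.** Since $b=\varepsilon(1+2r+\varepsilon r^2)\le\varepsilon R^2$, we have $4c\le kR^2$. If $c>0$, this reads

$$4c\big((1+2r)^2+4c\big)\le(1+r)^2,$$

which is impossible for $4c\ge2/3$.

**(ii) $(1/R-2k)_+\le8kr^2$.** By (i), $1/k<5/3+4rR$. Therefore

$$\frac1{kR}-2<\frac5{3R}+4r-2.$$

For $r\ge1/2$, the right side is at most $4r\le8r^2$. For $r\le1/2$, use $1/R\le1-2r/3$ to bound it by $26r/9-1/3$. This is less than $8r^2$, because $(26/9)^2<32/3$.

**(iii) $rkM\le\Pi$.** Indeed,

$$rkM=r\varepsilon u'\le r\varepsilon u_\infty=(1-au_\infty)(1-u_\infty)\le\Pi.$$

Where $\ell<0$, we have $f_{PV}=-2rR\Pi/N^3\le0$. The line $\ell=0$ has measure zero, so assume $\ell>0$.

Write $\ell=\alpha k+\beta P-\alpha V$, with $\beta=\alpha(1-k)-\sqrt\rho$. We have $N_P=V-r$, $N_V=P+r$ and $N_PN_V=N-r^2$. Thus for any smooth $Q$,

$$
N^3(Q/N)_{PV}=N^2Q_{PV}-N\,(Q_PN_V+Q_VN_P-Q)-2r^2Q .
$$

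Taking $Q=R\delta-\ell^2$ and collecting terms gives

$$
N^3f_{PV}=2(\alpha N+r\ell)(\beta N+r\ell)+N\ell(\ell-2\alpha k)-2rR\Pi. \tag{10}
$$

Put $\bar k=(1-k)_+$. The factors in the first term satisfy

$$
0<\alpha N+r\ell\le\alpha(\Pi+rkM),\qquad \beta N+r\ell\le\alpha(\bar k\Pi+rku).
$$

By (iii), their product is at most

$$\alpha^2\big[\bar k\Pi^2+rk\Pi(2u+M)\big].$$

For the second term, $N>0$ implies $\delta<P^2/(P+r)\le P/R$. Hence

$$
\ell-2\alpha k\le\alpha\big(\delta-k(1+P)\big)\le\alpha\,(1/R-2k)_+ .
$$

The last bound vanishes unless $k<1/2$, and in that case $\ell\le\alpha u$. By (ii) and $N\le\Pi$, the second term of Eq 10 is at most $8\alpha^2kr^2\Pi u$.

Multiplying Eq 10 by $2k$ and using $4k\alpha^2\le1$, we obtain

$$
2kN^3f_{PV}\le\bar k\Pi^2+rk\Pi(2u+M)+4kr^2\Pi u-4krR\Pi .
$$

The definition of $c$ gives $\bar k\le4krR+4kc$. Also $N^3=(\Pi-r\delta)^3\ge\Pi^3-3r\Pi^2\delta$. Therefore

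$$
2kN^3\Big(f_{PV}-\frac{2c}\Pi\Big)\le rk\Pi\big[2u+M+12c\delta+4ru-4R(1-\Pi)\big].
$$

Since $12c\le2$ and $1-\Pi\ge u$, the bracket is at most $M+2\delta-2u=-M\le0$. ∎

### A.5 The threshold for rhythm

**Theorem A.6.** *Fix $0<a<1$ and $r\ge0$.*

**(1)** *If $a/\sqrt\varepsilon\le1+r(1+a)$, then $J_{\rm opt}=J_{\rm const}$ for all $\lambda>0$ and $\rho\ge0$.*

**(2)** *Otherwise, on a nonempty open set of $(\lambda,\rho)$, a period-two strategy costs strictly less than $J_{\rm const}$.*

*Proof.* **(1)** We have

$$
b+a(1+2r)^2=\big(1+r(1+a)\big)^2,\qquad 4ac=\big(a^2/\varepsilon-a(1+2r)^2\big)_+ .
$$

The hypothesis is therefore equivalent to $4ac\le b$. Apply Lemmas A.3 and A.5 for $0<\rho<1$, and Corollary A.4 otherwise.

**(2)** Fix a small $w>0$. At $u'=u=w$, we have $H=0$ when $\rho$ equals

$$\rho_w=\frac{a\varepsilon w^2}{(1-aw)^2+a\varepsilon w^2},$$

and $H>0$ for smaller $\rho$. Let $K(w,\rho)$ be half the second derivative at $z=0$ of the smooth expression $(R\delta-H^2)/N$ along $(u',u)=(w-z,w+z)$. At $\rho=\rho_w$,

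$$
K=\frac12\Big(\frac{R\delta}{N}\Big)''-\frac{(H')^2}{N},\qquad H'=a\sqrt{\frac{1-\rho_w}{k}}-a\sqrt{\rho_w}.
$$

Near the origin, $R\delta/N=R\delta+R(u^2-M^2+r\delta^2)$ plus terms of third order. Thus, as $w\to0$,

$$
K(w,\rho_w)\longrightarrow R\big(1-a^2+r(1+a)^2\big)-\frac{a^3}\varepsilon
=\big(1+r(1+a)\big)^2-\frac{a^2}\varepsilon<0 .
$$

Choose $w$ small, and then $\rho$ slightly below $\rho_w$, so that $K(w,\rho)<0$.

By Lemma A.2, $\bar e$ is strictly convex, and $\bar e'(0)=R\varepsilon>0$. Setting $\lambda=1/\bar e'(w)$ therefore makes $w$ the globally best constant path.

For small $z$, the path alternating between $w-z$ and $w+z$ is feasible and has $H>0$ on both steps. Its cost is

$$J_{\rm const}+\lambda Kz^2+o(z^2)<J_{\rm const}.$$

For this fixed path, the strict inequality persists under small changes of $(\lambda,\rho)$, since both costs are continuous in these parameters. ∎

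### A.6 Optimality of pulse trains

Write

$$h=\log(1/a),\qquad \theta=\log(u/M),\qquad s=\frac{\delta}{PV}=\int_M^u\frac{dz}{(1-z)^2}.$$

When needed, we display the dependence of $\gamma_0$ and $\gamma$ on $\Lambda$. For any pulse and any $\kappa>0$,

$$
e\ge\kappa Rs\quad\Longrightarrow\quad
\delta-\Lambda e\le\int_M^u\Big[1-\frac{\kappa\Lambda R}{(1-z)^2}\Big]dz\le\gamma_0(\kappa\Lambda)\,\theta. \tag{11}
$$

**Theorem A.7.** *Fix $r\ge0$, $0<\rho\le1$ and $\Lambda>0$, and set $\lambda=\Lambda/\varepsilon$.*

**(1)** *For every $a$, $J_{\rm opt}\ge1-h\gamma/\varepsilon$.*

**(2)** *If $\varepsilon\le\rho\Lambda^2$, the best constant strategy uses no feedback. As $a\to1$, $J_{\rm const}\to1-\gamma_0$.*

**(3)** *If $\gamma>\gamma_0$, the supremum in Eq 4 is attained at a pulse with $H>0$. The train in Section 5.2 costs $J_{\rm opt}+O(\varepsilon^2)$ as $a\to1$. It is exactly optimal whenever the quantity in Eq 5 is an integer.*

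**(4)** *In all cases, $J_{\rm opt}\to1-\gamma$ as $a\to1$.*

*Proof.* As $\theta\to0$ with $u$ in a compact subset of $(0,1)$, eventually $H<0$, and

$$g\to u\big[1-\Lambda R/(1-u)^2\big]$$

uniformly. In particular, $\gamma\ge\gamma_0\ge0$. Also $g\le\delta/\theta\le u$, so $\gamma\le1$.

By Eq 8 and $N\le PV$, every pulse with $g>0$ satisfies

$$
N>\Lambda(P+r),\qquad P\ge V>\Lambda. \tag{12}
$$

**(1)** Since $\sum_{t\le T}\delta_t=\varepsilon\sum_{t\le T}u_t+au_T$,

$$
\sum_{t=1}^T(V_t+\lambda e_t)=T-\frac1\varepsilon\sum_{t=1}^T(\delta_t-\Lambda e_t)+\frac{au_T}\varepsilon. \tag{13}
$$

A path that stays at zero costs $1$. Otherwise, let $t_0$ be the first time with $u_{t_0}>0$. For $t>t_0$, we have $\delta_t-\Lambda e_t\le\gamma\theta_t$, including on silent steps, where both sides vanish. Moreover,

$$
\sum_{t=t_0+1}^T\theta_t=(T-t_0)h+\log(u_T/u_{t_0})\le Th+O(1).
$$

Substitute into Eq 13 and divide by $T$.

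**(2)** By Eq 13, a constant path $u>0$ costs $1-(h/\varepsilon)\,g(au,u)$. If it beats silence, Eq 12 gives

$$H<\sqrt\varepsilon-\sqrt\rho\,\Lambda\le0.$$

The minimizer is unique by Lemma A.2, so it is either such a path or silence. In both cases it uses no feedback.

If $\Lambda\ge1$, silence is optimal and $\gamma_0=0$. Otherwise, the minimizer lies in $[0,1-\Lambda]$. On that interval, the cost $1-u+\Lambda Ru/N(u)$ converges uniformly to $1-u+\Lambda Ru/(1-u)^2$. The minimum of this limit over $[0,1)$ also lies in that interval, and equals $1-\gamma_0$.

**(3)** Choose $\gamma_0<\gamma'<\gamma$. On the set $\{g\ge\gamma'\}$, we have

$$\theta\le1/\gamma',\qquad \gamma'\le u\le1-\Lambda,\qquad N\ge\Lambda^2.$$

The uniform limit above keeps $\theta$ away from zero. The set is therefore compact, and $g$ attains its maximum at some $(u^*,\theta^*)$.

If $H\le0$ there, then $e=R\delta/N\ge Rs$, and Eq 11 gives $\gamma\le\gamma_0$. Thus $H>0$, and $g$ is smooth near the maximizer.

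By Eq 13, a train of period $m$ and peak $u^*$ costs

$$1-\frac h\varepsilon\,g(a^mu^*,u^*).$$

If $mh=\theta^*$, this meets the bound in (1). For small $h$, the nearest integer gives $|mh-\theta^*|\le h/2$, and the pulse remains feasible. Since $\partial_\theta g=0$ at the maximizer, the loss is $O(h^2)=O(\varepsilon^2)$.

**(4)** We have $h/\varepsilon\to1$. Combine (1) with (3) when $\gamma>\gamma_0$, and with (2) when $\gamma=\gamma_0$. ∎

### A.7 Boundary and size of the gain in slow worlds

For $0<\rho<1$, define

$$
\omega(s)=\frac{R-\big(\sqrt{1-\rho}-\sqrt{\rho/s}\big)_+^2}{R(1-rs)},\qquad \kappa=\inf_{s>0,\ rs<1}\omega(s).
$$

Then $0<\kappa\le1$, since $\omega\ge\rho/R$ and $\omega(s)\to1$ as $s\to0$.

**Theorem A.8.** *Fix $r\ge0$ and $0<\rho<1$. There is a $\Lambda>0$ with $\gamma>\gamma_0$ if and only if Eq 6 holds. Moreover,*

$$
\lim_{\Lambda\to0}\frac{1-\gamma}{1-\gamma_0}=\kappa^{1/3},
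$$

*and $\kappa=\rho$ when $r=0$.*

*Proof.* Dividing the numerator and denominator of Eq 1 by $PV$ gives

$$
e=\frac{Rs-\big(\sqrt{(1-\rho)Ms}-\sqrt{\rho P/V}\big)_+^2}{1-rs}\ge Rs\,\omega(s)\ge\kappa Rs, \tag{14}
$$

because $M\le1$ and $P\ge V$. By Eq 11,

$$\gamma(\Lambda)\le\gamma_0(\kappa\Lambda). \tag{15}$$

As $\Lambda\to0$,

$$
1-\gamma_0(\Lambda)=\min_{0<V\le1}\Big[V+\frac{\Lambda R(1-V)}{V^2}\Big]\sim\frac32(2\Lambda R)^{1/3}.
$$

The ratio in the theorem therefore has lower limit at least $\kappa^{1/3}$.

For the reverse bound, fix an admissible $s$ and choose the pulse with

$$P=\big(2\Lambda R\,\omega(s)\big)^{1/3},\qquad \frac1V=\frac1P+s.$$

As $\Lambda\to0$, we have $\delta\sim sP^2$, and Eq 14 gives $e\to Rs\,\omega(s)$. The logarithmic mean $\delta/\theta$ lies between $M$ and $u$, so it equals $1-P+O(P^2)$. Hence

$$
1-g=P+\frac{\Lambda R\,\omega(s)}{P^2}+o(P)\sim\frac32\big(2\Lambda R\,\omega(s)\big)^{1/3}.
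$$

Taking the infimum over $s$ proves the limit.

If $\kappa=1$, Eq 15 gives $\gamma=\gamma_0$ for every $\Lambda$. If $\kappa<1$, the limit gives $\gamma>\gamma_0$ for small $\Lambda$. It remains to decide when $\kappa<1$.

For $r=0$, letting $s\to\infty$ gives $\kappa=\rho<1$. For $r>0$, the inequality $\omega(s)<1$ is equivalent to

$$
\sqrt{(1-\rho)s}-\sqrt\rho>\sqrt{rR}\,s .
$$

The difference between the two sides is largest at $s=(1-\rho)/(4rR)$, which is admissible. It is positive there exactly when $1-\rho>4\sqrt{\rho rR}$. Solving for $\sqrt\rho$ gives

$$\sqrt\rho<1+2r-2\sqrt{rR}=\big(\sqrt{1+r}-\sqrt r\big)^2,$$

which is Eq 6. ∎

Together with Theorem A.7, this proves Eq 7.
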